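# How much may the target see? Shrinking large minimum variance portfolios towards estimated targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double shrinkage estimator of the global minimum variance portfolio is tuned by a bona fide loss derived for a deterministic target. In practice the target is often estimated from the same sample. We determine when this is legitimate. Let returns be Gaussian, let $p/n\to c\in(0,\infty)$, and let the target be an arbitrary measurable function of a prescribed family of linear statistics of the sample covariance matrix. We attach to the family an explicit number $\nu$, its local dimension, and prove that the bona fide loss is consistent for all such targets if and only if $\nu=o(n)$. For a well-conditioned covariance matrix, a band of $o(n^2)$ entries may be used freely, whereas a single row may not. The sample volatilities may be used freely exactly when there is no pervasive factor. With such a factor, the equal correlation target can report about a third of its true variance. The proofs rest on a nonasymptotic theorem for Wishart matrices conditioned on a linear projection: to leading order, a decision rule can overfit only the noise that it has seen.

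## 1 Introduction

An investor in the framework of Markowitz (1952) who cares only about risk holds the global minimum variance (GMV) portfolio $\Sigma^{-1}\mathbf 1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$. Substituting the sample covariance matrix $S_n$ for $\Sigma$ works poorly when the number of assets $p$ is comparable to the sample size $n$. One remedy regularizes the matrix (Ledoit and Wolf, 2004). Another shrinks the weights towards a target $b$ with $b^\top\mathbf 1=1$ (Frahm and Memmel, 2010; Bodnar, Parolya and Schmid, 2018). Bodnar, Parolya and Thorsén (2022), henceforth BPT, combine the two:

$$
\hat w_{\eta,\psi}=\psi\hat w_\eta+(1-\psi)b,\qquad 
\hat w_\eta=\frac{(S_n+\eta I)^{-1}\mathbf 1}{\mathbf 1^\top(S_n+\eta I)^{-1}\mathbf 1}.\tag{1.1}
$$

They select $(\eta,\psi)$ from a purely data-driven, or bona fide, estimator of the out-of-sample variance $L(\eta,\psi)=\hat w_{\eta,\psi}^\top\Sigma\hat w_{\eta,\psi}$.

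The theory of BPT takes $b$ to be deterministic. Their numerical study also uses the equal correlation target, which depends on all $p$ sample volatilities, and they observe that estimating it seems to cost little. This needs an explanation, since the number of fitted parameters is of the order of the sample size. Some restriction is certainly necessary: for $p>n$, a target computed from all of $S_n$ can have zero in-sample variance. We therefore ask: *how much of $S_n$ may the target see before the bona fide loss fails?*

We answer this for every family of linear statistics of $S_n$, with no continuity or stability assumption on the rule that turns them into a portfolio. The criterion is how much the family reveals about one row of the standardized sample covariance matrix, in the least favourable basis. We also find the worst-case error of the in-sample variance, including its leading constant.

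The closest portfolio result is that of Bodnar, Parolya and Thorsén (2021), who allow a specific random target, the previously estimated holding portfolio. General bounds on selection bias use mutual information (Russo and Zou, 2015). They give consistency when the selection carries $o(n)$ nats about the sample, which one independent bit per asset already violates. For jointly Gaussian statistics the bias can be computed by linear regression (Wang, Lei and Fienberg, 2016). A Wishart matrix, however, is close to Gaussian in total variation only when $n\gg p^3$ (Jiang and Li, 2015; Bubeck et al., 2016).

Levina and Vershynin (2012) and Brennan, Bresler and Huang (2021) study the norm and the law of a revealed set of Wishart entries. Our question concerns the *unrevealed* part given the revealed one. Dorn et al. (2026, Appendix A) bound the conditional mean of an inverse Wishart matrix given observed quadratic forms. They integrate by parts against the Wishart density, which does not exist for $p>n$. To our knowledge, no necessary and sufficient condition of the kind proved here was known, even for $p<n$.

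Section 2 compares the in-sample and out-of-sample variances of an estimated target. Section 3 treats the bona fide loss, Section 4 evaluates the criterion for common targets, and Section 5 summarizes. All proofs are in the appendix (Section 6).

## 2 Out-of-sample variance of estimated targets

We observe $n+1$ independent $N_p(\mu,\Sigma)$ vectors, with $\Sigma$ positive definite. Their unbiased sample covariance matrix can be written as

$$
S_n=\Sigma^{1/2}V\Sigma^{1/2},\qquad V=\tfrac1nXX^\top,
$$

where $X$ is a $p\times n$ matrix of independent standard normal variables.

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, and let $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$, and $|\cdot|$ is the Euclidean norm. For a random matrix or scalar, $\|\cdot\|_{L^q}=(E\|\cdot\|^q)^{1/q}$.

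Fix a deterministic subspace $\mathcal M\subset\mathbb S$. An **$\mathcal M$-target** is a portfolio that is a measurable function of the statistics $\operatorname{tr}(MS_n)$, $M\in\mathcal M$. The function is arbitrary and may depend on $\Sigma$.

Put $\mathcal L=\Sigma^{1/2}\mathcal M\Sigma^{1/2}$. Let $P$ be the orthogonal projection onto $\mathcal L$, and let $A_1,\dots,A_m$ be an orthonormal basis of $\mathcal L$. Observing the statistics is equivalent to observing

$$
T=P(V-I),
$$

the revealed part of the sampling noise. With independent standard normal $g_k$, define

$$
\nu=\Big\|\sum_kA_k^2\Big\|,\qquad \Gamma=\sum_kg_kA_k,\qquad \omega=E\|\Gamma\|,\qquad \varepsilon=\frac{1+\omega}{\sqrt n}.\tag{2.1}
$$

The numbers $\nu$ and $\omega$ do not depend on the basis. We call $\nu$ the **local dimension** of $\mathcal M$. If $\Sigma=I$ and $\mathcal M$ reveals a set of entries, then $\nu$ is, within a factor of two, the largest number revealed in one row. In general,

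$$
\sqrt\nu\le1+\omega,\qquad \omega\le2\sqrt\nu+C\nu^{1/4}(\log p)^{3/4}.\tag{2.2}
$$

The first inequality follows from $\nu\le E\|\Gamma\|^2\le\omega^2+1$. The second is Theorem 1.2 and equation (1.10) of Bandeira, Boedihardjo and van Handel (2023), whose parameters here satisfy $\sigma=\sqrt\nu$ and $v\le1$.

**Theorem 2.1.** *Let $p\le\bar c\,n$. There is a constant $C$, depending only on $\bar c$, such that for every $\Sigma$, every $\mathcal M$ and every measurable $H=H(T)\in\mathbb S$ with $\|H\|_{\rm tr}\le1$,*

$$
\big\|\langle H,\,V-I-T\rangle\big\|_{L^2}\le C\big(n^{-1/2}+\varepsilon^{3/2}\big).\tag{2.3}
$$

*In particular, for every $\mathcal M$-target $b$, with $\beta=\Sigma^{1/2}b/|\Sigma^{1/2}b|$,*

$$
\Big\|\frac{b^\top S_nb}{b^\top\Sigma b}-1-\beta^\top T\beta\Big\|_{L^2}\le C\big(n^{-1/2}+\varepsilon^{3/2}\big).
$$

The term $n^{-1/2}$ is present even for a deterministic target. When $p\asymp n$ and $\varepsilon$ is small, the unrevealed noise $V-I-T$ has spectral norm of order one, and it is generally not independent of $T$. The theorem says that no rule based on $T$ can find a direction in which it is large.

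Define the worst-case relative error

$$
\Delta=\sup_b\Big\|\frac{b^\top S_nb}{b^\top\Sigma b}-1\Big\|_{L^2},
$$

where the supremum is over all $\mathcal M$-targets.

**Theorem 2.2.** *Under the conditions of Theorem 2.1,*

$$
\Delta\ge\sqrt{2\nu/n},\qquad \big|\Delta-\omega\sqrt{2/n}\big|\le C\big(n^{-1/2}+\varepsilon^{3/2}\big).\tag{2.4}
$$

*Consequently, as $n\to\infty$, $\Delta\to0$ if and only if $\nu/n\to0$. If $\nu/n\to0$ and $\omega\to\infty$, then $\Delta\sim\omega\sqrt{2/n}$.*

Moment conditions alone cannot replace normality. If $X$ has independent $\pm1$ entries, then $V$ takes finitely many values, and one generic linear statistic determines it. A target can then follow the top eigenvector of $V$, although $\nu\le1$.

## 3 Bona fide estimation

Let $\hat v=\hat v(\eta)=1-n^{-1}\operatorname{tr}\{S_n(S_n+\eta I)^{-1}\}$. After cancellation, the building blocks in Section 3 of BPT estimate $b^\top\Sigma b$, $b^\top\Sigma\hat w_\eta$ and $\hat w_\eta^\top\Sigma\hat w_\eta$ by

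$$
b^\top S_nb,\qquad b^\top S_n\hat w_\eta/\hat v,\qquad \hat w_\eta^\top S_n\hat w_\eta/\hat v^2 .
$$

For the last of these see also Rubio, Mestre and Palomar (2012). The resulting bona fide loss is

$$
\hat L(\eta,\psi)=\Big(\frac\psi{\hat v}\hat w_\eta+(1-\psi)b\Big)^{\!\top}S_n\Big(\frac\psi{\hat v}\hat w_\eta+(1-\psi)b\Big).\tag{3.1}
$$

We use the following assumption, which allows many factors of arbitrary strength.

**(A)** There are constants $0<a_0\le a_1$ such that $\lambda_{\min}(\Sigma)\ge a_0$ and at most $n/16$ eigenvalues of $\Sigma$ exceed $a_1$.

**Theorem 3.1.** *Let $p/n\to c\in(0,\infty)$, assume (A), and fix $0<\eta_0<\eta_1<\infty$. For any sequence of subspaces $\mathcal M$, the following are equivalent.*

*(i) $\nu/n\to0$.*

*(ii) For every sequence of $\mathcal M$-targets,*

$$
\sup_{\eta\in[\eta_0,\eta_1],\ \psi\in\mathbb R}\Big|\frac{\hat L(\eta,\psi)}{L(\eta,\psi)}-1\Big|\xrightarrow{P}0.\tag{3.2}
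$$

*(iii) For every fixed $k$ and all sequences of measurable vectors $b_1(T),\dots,b_k(T)$, (3.2) holds with an additional supremum over all portfolios $b$ in their span.*

*Under these conditions, any minimizer $(\hat\eta,\hat\psi)$ of $\hat L$ on $[\eta_0,\eta_1]\times\mathbb R$ satisfies $L(\hat\eta,\hat\psi)/\inf L\xrightarrow{P}1$, the infimum being over the same set.*

Thus, when $\nu=o(n)$, the bona fide loss needs neither a correction nor a sample split. By (iii), a fixed number of coefficients in the target may even be fitted from the whole sample.

## 4 Study of benchmark targets

### 4.1 Local dimensions

Let $R$ be the population correlation matrix, and let $\varkappa$ be the condition number of $\Sigma$.

**Theorem 4.1.**

*(i) If $\mathcal M$ reveals a symmetric set of entries of $S_n$, and $d$ is the largest number of them in one row, then*

$$
d/(2\varkappa^2)\le\nu\le\varkappa^2d .
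$$

*(ii) If $\mathcal M$ reveals the vector $S_nw_0$ of sample covariances with a fixed index portfolio $w_0$, then $\nu=(p+1)/2$.*

*(iii) If $\mathcal M$ reveals the sample variances, then*

$$
\lambda_{\min}(R)\lambda_{\max}(R)\le\nu\le\lambda_{\max}(R)/\lambda_{\min}(R).
$$

For bounded $\varkappa$, part (i) shows that all targets built from a prescribed band, or from prescribed sector blocks, satisfy (3.2) exactly when the bandwidth or the largest block is $o(n)$. This includes long-only, risk parity and discontinuous ranking rules applied to those entries. In contrast, by (ii), the $p$ covariances with an index always suffice to overfit.

If $\lambda_{\min}(R)$ is bounded away from zero, part (iii) shows that all volatility-based targets satisfy (3.2) if and only if $\lambda_{\max}(R)=o(p)$, that is, if and only if no factor is pervasive. The reason is that the sample variance of an asset contains the sample covariance between its residual and the factor. With a pervasive factor, the diagonal of $S_n$ partly reveals a whole row in another basis.

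### 4.2 The equal correlation target

Let $s_i=(S_n)_{ii}^{-1/2}$, and let $\hat\rho$ be the average off-diagonal sample correlation. The equal correlation target is

$$
b_{ec}\propto\operatorname{diag}(s)\big\{(1-\hat\rho)I+\hat\rho\,\mathbf 1\mathbf 1^\top\big\}^{-1}s .
$$

It lies in the span of $(s_i)_i$ and $(s_i^2)_i$. Hence Theorem 3.1(iii) justifies its use when $\lambda_{\min}(R)$ is bounded away from zero and there is no pervasive factor. The next result shows that the second condition cannot be dropped, even when the equal correlation model is true.

**Theorem 4.2.** *Let $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with fixed $\rho\in(0,1)$, and let $p/n\to c\in(0,\infty)$. Put $q=c(1-\rho^2)/2$ and $q_1=q+(1-\rho)/\rho$. Then*

$$
b_{ec}^\top\Sigma b_{ec}\xrightarrow{P}\rho+\frac{(1-\rho)q}{q_1^2},\qquad 
b_{ec}^\top S_nb_{ec}\xrightarrow{P}\rho\Big(1-\frac{(1-\rho)c}{q_1}\Big)^2+\frac{(1-\rho)q}{q_1^2}.
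$$

For $\rho=1/2$ and $c=2$ the limits are $61/98$ and $21/98$. The minimized bona fide loss is then at most $3/14+o_P(1)$, although every portfolio has variance at least $1/2$.

## 5 Summary

Targets built from linear statistics of the sample covariance matrix can all be treated as deterministic in the bona fide loss exactly when the local dimension of the statistics is $o(n)$. The criterion holds on both sides of $p=n$ and has no logarithmic gap. It justifies the equal correlation target in the absence of a pervasive factor, and an explicit example shows that this target can fail in the presence of one. The results assume Gaussian returns and a family of statistics fixed in advance. Data-selected families, such as those produced by thresholding, are not covered.

## 6 Appendix

Constants $C$ depend only on $\bar c$. In Lemma 6.4 and the proof of Theorem 3.1 they may also depend on $c,a_0,a_1,\eta_0,\eta_1$.

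Write $A\circ B=(AB+BA)/2$. On $\mathbb S$, the form $\langle A,B\circ M\rangle$ is symmetric in its three arguments. For each of our three matrix norms, the map $M\mapsto A\circ M$ has norm at most $\|A\|$. By (2.1) and (2.2),

$$
\sum_k\|A_k\circ M\|_F^2\le\nu\|M\|_F^2,\qquad \nu/n\le\varepsilon^2 .\tag{6.1}
$$

We use the Gaussian concentration and Poincaré inequalities, the Sudakov–Fernique inequality, and the usual bounds on extreme singular values of Gaussian matrices (Davidson and Szarek, 2001; Vershynin, 2018). Increasing the covariance of a centred Gaussian vector increases the expectation of every convex function. In particular $\omega\le C\sqrt p$, so $n^{-1/2}\le\varepsilon\le C$.

We also use the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). If $f$ is an integrable, locally Lipschitz map into a finite-dimensional space, $\Phi$ is convex, and $\tilde X$ is an independent copy of $X$, then

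$$
E\,\Phi\big(f(X)-Ef(X)\big)\le E\,\Phi\big(\tfrac\pi2\,df(X)[\tilde X]\big).\tag{6.2}
$$

Suppose that $f$ takes values in $\mathcal L$ and $\|df(X)[Y]\|_F\le\ell(X)\|Y\|_F$ for all $Y$. Given $X$, the matrix $df(X)[\tilde X]$ is Gaussian, with covariance at most that of $\ell(X)\Gamma$. Thus for fixed $q\ge1$,

$$
\|f-Ef\|_{L^q}\le C_q(1+\omega)\|\ell\|_{L^q}.\tag{6.3}
$$

Taking $f=T$ and $\ell=2\|X\|/n$ gives

$$
\|T\|_{L^q}\le C_q\varepsilon .\tag{6.4}
$$

The plan is to integrate by parts along the level sets of $T$, in the manner of the Malliavin calculus (Nualart, 2006). This requires inverting the operator

$$
\mathcal K:\mathcal L\to\mathcal L,\qquad \mathcal KA=P(A\circ V),\qquad \langle A,\mathcal KA\rangle=\|AX\|_F^2/n,
$$

which also occurs in score matching (Forbes and Lauritzen, 2015). The first lemma controls $\mathcal K$ without a logarithmic loss. Its multiscale decomposition is in the spirit of the interpolation approach to chaining (van Handel, 2018).

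**Lemma 6.1.** *In the operator norm on $(\mathcal L,\|\cdot\|_F)$, we have $E\|\mathcal K-\mathrm{Id}\|\le C\sqrt\varepsilon$.*

*Proof.* Let $N$ be a standard Gaussian $p\times p$ matrix. With suprema over $A\in\mathcal L$, $\|A\|_F\le1$, inequality (6.2) and covariance comparison give

$$
E\|\mathcal K-\mathrm{Id}\|=E\sup_A|\langle A^2,V-I\rangle|\le\frac\pi nE\sup_A|\langle A^2,\tilde XX^\top\rangle|\le\frac C{\sqrt n}E\sup_A|\langle A^2,N\rangle|.\tag{6.5}
$$

For $B\in\mathcal L$ put $\|B\|_*=\sup\{\langle B,A\rangle:A\in\mathcal L,\ \|A\|\le1\}$. Then $\|B\|_F^2\le\|B\|\|B\|_*$ and $\langle B,\Gamma\rangle\le\|B\|_*\|\Gamma\|$. Fix $\Lambda\ge6$, and let $\phi$ clip the eigenvalues of a symmetric matrix to $[-\Lambda,\Lambda]$. As a projection onto a convex set, $\phi$ is $1$-Lipschitz in $\|\cdot\|_F$.

*Step 1: one scale.* Define

$$
\Theta=\sup_{B,B'\in\mathcal L,\ \|B\|\le3}\frac{|\langle B\circ\phi(B'),N\rangle|}{1+\|B\|_*+\|B'\|_*}.
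$$

For $j\ge0$, let $\Theta_j$ be the supremum of $\langle B\circ\phi(B'),N\rangle$ over $\|B\|\le3$ and $\|B\|_*+\|B'\|_*\le2^{j+1}$. We have

$$
\|B_1\circ\phi(B_1')-B_2\circ\phi(B_2')\|_F^2\le2\Lambda^2\|B_1-B_2\|_F^2+18\|B_1'-B_2'\|_F^2 .
$$

Let $\Gamma'$ be an independent copy of $\Gamma$. Sudakov–Fernique comparison with $\sqrt2\Lambda\langle B,\Gamma\rangle+3\sqrt2\langle B',\Gamma'\rangle$ gives $E\Theta_j\le C\Lambda2^j\omega$. The Poincaré inequality gives $\operatorname{Var}\Theta_j\le\Lambda^2\sup\|B\|_F^2\le6\Lambda^22^j$. Since $\Theta\le\sup_j2^{-j}\Theta_j$,

$$
E\Theta\le C\Lambda\omega+\sum_j2^{-j}(\operatorname{Var}\Theta_j)^{1/2}\le C\Lambda(1+\omega).\tag{6.6}
$$

*Step 2: decomposition.* Fix $A\in\mathcal L$ with $\|A\|_F\le1$, and let $t_i=2^{-i}$ for $i\ge0$. Let $A^{(i)}$ be the Frobenius projection of $A$ onto $\{B\in\mathcal L:\|B\|\le t_i\}$, and put $J_i=A-A^{(i)}$. Then $J_0=0$ and $J_i\to A$. The optimality condition for the projection is $\langle J_i,A^{(i)}\rangle=t_i\|J_i\|_*$. Hence

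$$
\|J_{i+1}\|_F^2-\|J_i\|_F^2\ge2\langle J_i,A^{(i)}-A^{(i+1)}\rangle\ge t_i\|J_i\|_* ,
$$

so that $\sum_it_i\|J_i\|_*\le1$.

For $i\ge1$ set $B_i=(J_i-J_{i-1})/t_i$ and $B_i'=(J_i+J_{i-1})/t_i$. Then $\|B_i\|\le3$, $\|B_i'-2A/t_i\|\le3$, and

$$
A^2=\sum_{i\ge1}t_i^2\,B_i\circ B_i',\qquad \sum_{i\ge1}t_i^2\big(1+\|B_i\|_*+\|B_i'\|_*\big)\le4 .
$$

Let $\lambda_l$ be the eigenvalues of $A$. By Weyl's inequality and $\Lambda\ge6$,

$$
\sum_it_i^2\|B_i'-\phi(B_i')\|_{\rm tr}\le\sum_l\sum_it_i^2\Big(\frac{2|\lambda_l|}{t_i}-\frac\Lambda2\Big)_+\le\sum_l2|\lambda_l|\sum_{i:\,t_i<4|\lambda_l|/\Lambda}t_i\le\frac{16}\Lambda .
$$

Splitting $B_i'$ into $\phi(B_i')$ and the remainder therefore gives

$$
|\langle A^2,N\rangle|\le4\Theta+48\|N\|/\Lambda
$$

for all such $A$. By (6.5) and (6.6), $E\|\mathcal K-\mathrm{Id}\|\le C(\Lambda\varepsilon+1/\Lambda)$. Take $\Lambda=6+\varepsilon^{-1/2}$. ∎

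**Localization.** If $\varepsilon$ exceeds a fixed constant, (2.3) and the second inequality in (2.4) are immediate, because their left sides are bounded. In proving them we may assume $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ small and depending only on $\bar c$. This also makes $n$ large.

The function

$$
\kappa(X)=\sup_{A\in\mathcal L,\ \|A\|_F=1}\big|\,\|AX\|_F/\sqrt n-1\big|
$$

is $n^{-1/2}$-Lipschitz and is at most $\|\mathcal K-\mathrm{Id}\|$. We set $\kappa=0$ if $\mathcal L=\{0\}$. By Lemma 6.1, $\tau=E\kappa+\sqrt\varepsilon\le C\sqrt\varepsilon$.

Fix a deterministic subspace $\mathcal E\subset\mathbb R^p$ of dimension at most $n/16$. It is needed only in Lemma 6.4. Let $\Omega_0$ be the set of $X$ for which

$$
\|X\|\le(2+\sqrt{\bar c})\sqrt n,\qquad \kappa(X)\le\tau,\qquad |X^\top x|\ge\tfrac12\sqrt n\,|x|\ \text{ for all }x\in\mathcal E .
$$

Gaussian concentration gives $\Pr(\Omega_0^c)\le3e^{-\sqrt n/32}$.

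Let $\chi=(1-\operatorname{dist}_F(X,\Omega_0))_+$, and let $\Omega$ be its compact support. The function $\chi$ is $1$-Lipschitz, and its gradient vanishes almost everywhere outside $\Omega\setminus\Omega_0$. On $\Omega$,

$$
\|V\|\le C,\qquad \|\mathcal K-\mathrm{Id}\|\le C\sqrt\varepsilon\le\tfrac12,\qquad x^\top Vx\ge|x|^2/16\ \text{ for }x\in\mathcal E.\tag{6.7}
$$

We call a quantity *negligible* if it is at most $Cn^Ce^{-\sqrt n/C}$ in absolute value. It is then at most $C/n\le C\varepsilon^2$. The integral over $\Omega_0^c$ of a variable with polynomially bounded second moment is negligible.

**Integration by parts.** For $B\in\mathbb S$, let $D_B$ be the derivative with respect to $X$ in the direction $BX$, so that $D_BV=2B\circ V$. On a neighbourhood of $\Omega$ define, for $H\in\mathbb S$,

$$
\mathcal AH=\mathcal K^{-1}P(H\circ V),\qquad H^\sharp=H-\mathcal AH .
$$

Then $D_{H^\sharp}T=0$, and $\|H^\sharp\|_F\le C\|H\|_F$ on $\Omega$. Define also

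$$
Q=\sum_k(\mathcal K^{-1}A_k)\circ(A_k\circ V),\qquad F=\mathcal K^{-1}\Big(T+\frac2nPQ\Big),\qquad Z=V-I-F\circ V+\frac2nQ .
$$

Call a scalar or matrix function *admissible* if it is a finite sum of products of a bounded measurable function of $T$ and a function of $V$ that is smooth near $\Omega$. Derivatives act on the second factor only. For an orthonormal basis $(E_\alpha)$ of $\mathbb S$ and an admissible $\mathbb S$-valued $H$, put

$$
\operatorname{div}^\sharp H=\sum_\alpha\langle E_\alpha,D_{E_\alpha^\sharp}H\rangle .
$$

**Lemma 6.2.** *The quantity $\|E\chi F\|_F$ is negligible. For admissible $f$ and $H$,*

$$
nE\big[\chi f\langle H,Z\rangle\big]=E\big[\chi(D_{H^\sharp}f+f\operatorname{div}^\sharp H)\big]+E\big[fD_{H^\sharp}\chi\big].\tag{6.8}
$$

*The last term is negligible if $|f|+\|H\|_F\le C$ on $\Omega$.*

*Proof.* For a vector field $\Xi$ on $\mathbb R^{p\times n}$, write $\delta(\Xi)=\langle X,\Xi\rangle-\operatorname{div}\Xi$. If $\Xi$ is Lipschitz with compact support, then $E[h\,\delta(\Xi)]=E\langle\nabla h,\Xi\rangle$ for smooth $h$. For a smooth $\mathcal L$-valued function $B$,

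$$
\delta(BX)=n\langle B,T\rangle-\sum_k\langle A_k,D_{A_k}B\rangle .
$$

Take $B=\mathcal K^{-1}A$ with constant $A\in\mathcal L$. Then $D_{A_k}B=-2\mathcal K^{-1}P\{B\circ(A_k\circ V)\}$, and so

$$
\delta\big((\mathcal K^{-1}A)X\big)=n\langle B,T\rangle+2\langle B,Q\rangle=n\langle A,F\rangle .
$$

It follows that $nE\chi\langle A,F\rangle=ED_{\mathcal K^{-1}A}\chi$, which proves the first claim.

Next take $B=\mathcal AH$ with constant $H$. Differentiating the factor $P(H\circ V)$ produces one more term:

$$
\delta\big((\mathcal AH)X\big)=n\langle H\circ V,F\rangle-2\sum_k\langle\mathcal K^{-1}A_k,H\circ(A_k\circ V)\rangle=\langle H,\,nF\circ V-2Q\rangle .
$$

Since $\delta(HX)=n\langle H,V-I\rangle$, we obtain $\delta(H^\sharp X)=n\langle H,Z\rangle$.

For smooth $f$, let $\Xi=\chi fH^\sharp X$. Because $D_{H^\sharp}T=0$, we have $E[h(T)\delta(\Xi)]=0$ for every smooth $h$. Therefore

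$$
E\big[\,n\chi f\langle H,Z\rangle-D_{H^\sharp}(\chi f)\ \big|\ T\,\big]=0 .
$$

This identity may be multiplied by any bounded measurable function of $T$, so it holds for admissible $f$. For admissible $H$, apply it to the pairs $(f\langle E_\alpha,H\rangle,E_\alpha)$ and sum over $\alpha$. ∎

**Lemma 6.3.** *On $\Omega$ we have $\|Q\|\le C\nu$. Moreover, $\|\chi(F-T)\|_{L^2}\le C\varepsilon^{3/2}$.*

*Proof.* The sum defining $Q$ does not depend on the orthonormal basis. At a given point of $\Omega$, choose the $A_k$ to be eigenvectors of $\mathcal K$, with eigenvalues $\mu_k\ge1/2$. Then

$$
Q=\tfrac12\sum_k\mu_k^{-1}\big(A_k^2\circ V+A_kVA_k\big),
$$

so $\|Q\|\le2\nu\|V\|$.

Let $d$ denote differentiation with respect to $V$ in a direction $M\in\mathbb S$, with the basis held fixed. For $H\in\mathbb S$,

$$
\langle H,dQ\rangle=\sum_k\mu_k^{-1}\langle A_k\circ H,A_k\circ M\rangle-\sum_k\mu_k^{-1}\big\langle\mathcal K^{-1}P(A_k\circ M),\,P\{H\circ(A_k\circ V)\}\big\rangle .
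$$

By (6.1),

$$
\sum_k\|P\{H\circ(A_k\circ V)\}\|_F^2=\sum_{k,l}\langle A_l\circ H,A_k\circ V\rangle^2\le\sum_l\|V\circ(A_l\circ H)\|_F^2\le\nu\|V\|^2\|H\|_F^2 .
$$

Cauchy–Schwarz and (6.1) now give $\|dQ\|_F\le C\nu\|M\|_F$.

Put $W=F-T\in\mathcal L$. Differentiating $\mathcal KF=T+2PQ/n$ yields

$$
dW=(\mathcal K^{-1}-\mathrm{Id})PM+\mathcal K^{-1}P\big(2\,dQ/n-F\circ M\big).
$$

Thus $\|dW\|_F\le C(\sqrt\varepsilon+\|F\|)\|M\|_F$. On $\Omega$, the derivative of $X\mapsto V$ has norm at most $C/\sqrt n$. We may therefore apply (6.3) to $\chi W$ with

$$
\ell=Cn^{-1/2}\chi\big(\sqrt\varepsilon+\|T\|+\|W\|\big)+\|W\|_F\,1_{\Omega\setminus\Omega_0}.
$$

The last summand has negligible $L^2$ norm. The mean $E\chi W$ is negligible, by Lemma 6.2 and $ET=0$. Using (6.4), we get

$$
\|\chi W\|_{L^2}\le C\varepsilon\big(\sqrt\varepsilon+\varepsilon+\|\chi W\|_{L^2}\big)+C\varepsilon^2 .
$$

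The left side is finite. For small $\varepsilon_0$, the term containing it on the right can be absorbed. ∎

**Proof of Theorem 2.1.** Put $U=V-I-T$. The definition of $Z$ can be rewritten as

$$
Z=U-T\circ U-Y,\qquad Y=T^2+(F-T)\circ V-2Q/n .
$$

By (6.4) and Lemma 6.3, $\|\chi Y\|_{L^2}\le C\varepsilon^{3/2}$.

Let $H_0=H\,1\{\|T\|\le1/2\}$. A Neumann series gives a $T$-measurable $H_1\in\mathbb S$ with $H_1-T\circ H_1=H_0$ and $\|H_1\|_{\rm tr}\le2$. Set $\xi=\langle H_0,U\rangle$. Then

$$
\langle H_1,Z\rangle=\xi-\langle H_1,Y\rangle .
$$

Both $\xi$ and $H_1$ are admissible and bounded by $C$ on $\Omega$. Furthermore $\operatorname{div}^\sharp H_1=0$, and on $\Omega$,

$$
|D_{H_1^\sharp}\xi|=2|\langle H_0,H_1^\sharp\circ V\rangle|\le C .
$$

Apply (6.8) to $\xi$ and $H_1$. Since $E(1-\chi)\xi^2$ is negligible,

$$
E\xi^2\le C/n+2\|\xi\|_{L^2}\|\chi Y\|_{L^2}.
$$

Hence $\|\xi\|_{L^2}\le C(n^{-1/2}+\varepsilon^{3/2})$. Finally, $|\langle H-H_0,U\rangle|\le4\|T\|^2\|U\|$. By Hölder's inequality and (6.4), this has $L^2$ norm at most $C\varepsilon^2$. The second assertion is the case $H=\beta\beta^\top$. ∎

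**Proof of Theorem 2.2.** A measurable unit vector $\beta(T)$ corresponds to the portfolio $b\propto\Sigma^{-1/2}\beta$ unless $\mathbf 1^\top\Sigma^{-1/2}\beta=0$. An arbitrarily small measurable perturbation removes this exception. Thus

$$
\Delta=\sup_{|\beta(T)|=1}\|\beta^\top(V-I)\beta\|_{L^2}.
$$

*The first inequality.* Assume $\nu>0$, and choose a unit vector $x$ with $\sum_k|A_kx|^2=\nu$. Since $\operatorname{Cov}(\langle A,V\rangle,\langle B,V\rangle)=2\langle A,B\rangle/n$ for $A,B\in\mathbb S$,

$$
E\,x^\top(V-I)Tx=E|Tx|^2=2\nu/n .
$$

Put $y=Tx/|Tx|$. Cauchy–Schwarz gives $E\{x^\top(V-I)y\}^2\ge2\nu/n$. Let $\beta_\pm=(x\pm y)/|x\pm y|$ and $\theta=|x+y|^2/4\in[0,1]$, with any fixed unit vector used when a denominator vanishes. Then

$$
x^\top(V-I)y=\theta\,\beta_+^\top(V-I)\beta_+-(1-\theta)\,\beta_-^\top(V-I)\beta_- .
$$

Choose whichever of $\beta_\pm$ gives the quadratic form the larger conditional second moment given $T$. Convexity of the square shows that $\Delta^2\ge2\nu/n$.

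*The second inequality.* We have $|\beta^\top T\beta|\le\|T\|$, with equality for a measurably chosen extreme eigenvector. By Theorem 2.1, $\Delta$ is within $C(n^{-1/2}+\varepsilon^{3/2})$ of $\|T\|_{L^2}$. The Poincaré inequality gives $\operatorname{Var}\|T\|\le C/n$. It remains to evaluate $E\|T\|$, for which we use Gaussian interpolation as in Nourdin, Peccati and Viens (2014).

On $\mathcal L$ let $\Phi(B)=E\|B+\Gamma/n\|$. This function is smooth and convex, differs from $\|B\|$ by at most $\omega/n\le\varepsilon^2$, and satisfies $\operatorname{tr}\nabla^2\Phi\le n\sqrt m$. For smooth $h$ with bounded gradient, integration by parts along $AX$ gives

$$
E[\langle A,T\rangle h(T)]=\tfrac2nE\langle\mathcal KA,\nabla h(T)\rangle,\qquad A\in\mathcal L .
$$

Take $\Gamma$ independent of $X$, and put $T_t=\sqrt t\,T+\sqrt{1-t}\,\sigma\Gamma$. Then

$$
\frac d{dt}E\Phi(T_t)=\frac12E\operatorname{tr}\Big\{\nabla^2\Phi(T_t)\Big(\frac2n\mathcal K-\sigma^2\mathrm{Id}\Big)\Big\}.
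$$

On $\Omega_0$ the spectrum of $\mathcal K$ lies in $[(1-\tau)^2,(1+\tau)^2]$. Up to a negligible error, the derivative is therefore nonpositive for $\sigma=(1+\tau)\sqrt{2/n}$ and nonnegative for $\sigma=(1-\tau)\sqrt{2/n}$. Consequently

$$
\big|E\|T\|-\omega\sqrt{2/n}\big|\le C\tau\varepsilon+C\varepsilon^2\le C\varepsilon^{3/2}.
$$

The remaining assertions follow from (2.4), because (2.2) shows that $\varepsilon\to0$ if and only if $\nu/n\to0$. ∎

We turn to the ridge portfolio, which is not a function of $T$. Put

$$
G=(V+\eta\Sigma^{-1})^{-1},\qquad u=\frac{G\Sigma^{-1/2}\mathbf 1}{|G\Sigma^{-1/2}\mathbf 1|},\qquad g=\frac{\operatorname{tr}G}n .
$$

Then $\Sigma^{1/2}\hat w_\eta$ is proportional to $u$, and $1-\hat v=\operatorname{tr}(GV)/n$.

**Lemma 6.4.** *Under the assumptions of Theorem 3.1, suppose $\nu/n\to0$, and let $\beta(T)$ be measurable unit vectors. Uniformly in $\eta\in[\eta_0,\eta_1]$,*

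$$
\hat v(1+g)\xrightarrow{P}1,\qquad u^\top Vu-\hat v^2\xrightarrow{P}0,\qquad \beta^\top Vu-\hat v\,\beta^\top u\xrightarrow{P}0 .
$$

*With probability tending to one, $\hat v$ is uniformly bounded away from $0$ and $1$.*

*Proof.* Let $\mathcal E$ be the span of the eigenvectors of $\Sigma$ with eigenvalues above $a_1$. Write $x=x_1+x_2$ with $x_1\in\mathcal E$ and $x_2\perp\mathcal E$. On $\Omega$, (6.7) gives

$$
|x_1|^2\le32\,x^\top Vx+32\|V\||x_2|^2,\qquad |x_2|^2\le a_1x^\top\Sigma^{-1}x .
$$

Thus $\|G\|\le C$. Also $\|G^{-1}\|\le\|V\|+\eta_1/a_0\le C$, so $1/C\le g\le C$.

We first draw a general consequence of (6.8). Let $H$ and $h$ be admissible. Suppose that on $\Omega$,

$$
\|H\|_{\rm tr}+|h|\le C,\qquad \|dH\|_F+|dh|\le C\|M\|_F,\qquad |n^{-1}\operatorname{div}^\sharp H-h|\le C\varepsilon ,
$$

where $d$ is as in Lemma 6.3. Apply (6.8) with $f=\langle H,V-I\rangle-h$, which is bounded on $\Omega$. By Lemma 6.3 and (6.4),

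$$
E\chi f^2\le C/n+C\varepsilon+CE\|\chi F\|\le C\varepsilon .
$$

Therefore

$$
\langle H,V-I\rangle-h\xrightarrow{P}0.\tag{6.9}
$$

We apply this three times. In each case the bounds on $H$, $h$ and their derivatives follow from $dG=-GMG$ and $du=-(I-uu^\top)GMu$. The identity $\sum_\alpha E_\alpha BE_\alpha=(B^\top+I\operatorname{tr}B)/2$ gives, on $\Omega$,

$$
\frac1{n^2}\sum_\alpha\langle E_\alpha,D_{E_\alpha}G\rangle=-g(1-\hat v)+O(n^{-1}),
$$

$$
\frac1n\sum_\alpha E_\alpha D_{E_\alpha}u=-\frac12\{gVu+(1-\hat v)u\}+O(n^{-1}),\tag{6.10}
$$

where the second error is in Euclidean norm.

The first two claims do not involve $\mathcal L$, so for them we use (6.9) with $\mathcal L=\{0\}$, where $H^\sharp=H$. The choice $H=G/n$, $h=-g(1-\hat v)$ gives $1-\hat v(1+g)\xrightarrow{P}0$. The choice $H=uu^\top$, $h=-g\,u^\top Vu-(1-\hat v)$ gives $(1+g)u^\top Vu-\hat v\xrightarrow{P}0$. These prove the first two claims for fixed $\eta$.

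For the third claim we use the actual $\mathcal L$, with

$$
H=\tfrac12(\beta u^\top+u\beta^\top),\qquad h=-\tfrac12\{g\,\beta^\top Vu+(1-\hat v)\beta^\top u\}.
$$

Let $H_i=(\beta e_i^\top+e_i\beta^\top)/2$, where $e_i$ are the coordinate vectors. Since $\sum_\alpha(\beta^\top E_\alpha e_i)E_\alpha=H_i$,

$$
\operatorname{div}^\sharp H=\sum_\alpha\beta^\top E_\alpha D_{E_\alpha}u-\sum_{i=1}^pe_i^\top D_{\mathcal AH_i}u .
$$

By (6.10), the first sum is $nh+O(1)$. The second is the price of conditioning on $T$. We have $|D_Bu|\le C\|B\|_F$ and

$$
\sum_i\|\mathcal AH_i\|_F^2\le4\sum_{i,k}\langle H_i,A_k\circ V\rangle^2=4\sum_k|(A_k\circ V)\beta|^2\le4\nu\|V\|^2 .
$$

The second sum is thus at most $C\sqrt{p\nu}\le Cn\varepsilon$ in absolute value. Hence (6.9) applies and gives

$$
(2+g)\beta^\top Vu-(1+\hat v)\beta^\top u\xrightarrow{P}0 .
$$

Since $1+\hat v=\hat v(2+g)+o_P(1)$, the third claim follows for fixed $\eta$.

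Finally,

$$
\partial_\eta G=-\eta^{-1}(I-GV)G,\qquad \partial_\eta u=-\eta^{-1}(I-uu^\top)(I-GV)u .
$$

Both are bounded on $\Omega$, so a finite grid argument gives uniformity in $\eta$. The bounds on $\hat v$ follow from those on $g$. ∎

**Proof of Theorem 3.1.** Assume (i). Choose a measurable orthonormal basis of the span of $\Sigma^{1/2}b_1,\dots,\Sigma^{1/2}b_k$. Apply Theorem 2.1 and (6.4) to the symmetrized products of basis vectors, and Lemma 6.4 to each basis vector. Uniformly in $\eta$ and in unit vectors $\beta$ of this span,

$$
\beta^\top V\beta=1+o_P(1),\qquad \beta^\top Vu/\hat v=\beta^\top u+o_P(1),\qquad u^\top Vu/\hat v^2=1+o_P(1).
$$

Write $\psi\Sigma^{1/2}\hat w_\eta=\alpha u$ and $(1-\psi)\Sigma^{1/2}b=\gamma\beta$. Then

$$
|\hat L-L|\le o_P(1)(\alpha^2+\gamma^2),\qquad L=|\alpha u+\gamma\beta|^2\ge(1-|\beta^\top u|)(\alpha^2+\gamma^2).
$$

By the triangle inequality,

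$$
\|V\|^{1/2}|\beta\pm u|\ge(\beta^\top V\beta)^{1/2}-(u^\top Vu)^{1/2}=1-\hat v+o_P(1).
$$

So $1-|\beta^\top u|$ is uniformly bounded away from zero with probability tending to one. This proves (iii), and (iii) implies (ii).

If (i) fails, Theorem 2.2 provides targets for which $E\{\beta^\top(V-I)\beta\}^2$ stays bounded away from zero along a subsequence. The fourth moments are at most $E\|V-I\|^4\le C$, so these variables cannot tend to zero in probability. They equal $\hat L(\eta,0)/L(\eta,0)-1$, and hence (ii) fails.

Finally, if the supremum in (3.2) is $r<1$, then $L(\hat\eta,\hat\psi)\le\frac{1+r}{1-r}\inf L$. ∎

**Proof of Theorem 4.1.** (i) For $\Sigma=I$, use the basis matrices $e_ie_i^\top$ and $(e_ie_j^\top+e_je_i^\top)/\sqrt2$ of the revealed entries. Then $\sum_kA_k^2$ is diagonal, and its norm $\nu_0$ lies in $[d/2,d]$.

For general $\Sigma$, write $\Gamma=\Sigma^{1/2}N\Sigma^{1/2}$. The Gaussian matrix $N\in\mathcal M$ has density proportional to $\exp(-\|\Sigma^{1/2}N\Sigma^{1/2}\|_F^2/2)$. Its covariance therefore lies between $\lambda_{\max}(\Sigma)^{-2}$ and $\lambda_{\min}(\Sigma)^{-2}$ times the identity on $\mathcal M$. Since

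$$
\nu=\sup_{y\ne0}\frac{E|\Sigma^{1/2}Ny|^2}{y^\top\Sigma^{-1}y},
$$

we get $\varkappa^{-2}\nu_0\le\nu\le\varkappa^2\nu_0$.

(ii) After a rotation taking $\Sigma^{1/2}w_0$ to a multiple of $e_1$, the space $\mathcal L$ consists of the symmetric matrices supported on the first row and column. The basis in (i) gives $\nu=1+(p-1)/2$.

(iii) The space $\mathcal L$ is spanned by the matrices $x_ix_i^\top$, where $x_i=\Sigma^{1/2}e_i/\Sigma_{ii}^{1/2}$. Their Gram matrix is the entrywise square $R\odot R$. Put $J=[x_1,\dots,x_p]$ and $B=(R\odot R)^{-1}$. Then $J^\top J=R$ and

$$
\sum_kA_k^2=J(B\odot R)J^\top .
$$

Let $\lambda=\lambda_{\min}(R)$. The Schur product theorem gives $R\odot R\succeq\lambda I$. Hence $B\preceq I/\lambda$ and $B\odot R\preceq I/\lambda$. It also gives $B\odot R\succeq\lambda\operatorname{diag}(B)\succeq\lambda I$, because $B_{ii}\ge1/(R\odot R)_{ii}=1$. The claim follows from $\|JJ^\top\|=\lambda_{\max}(R)$. ∎

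**Proof of Theorem 4.2.** Represent the returns by one common factor and independent residuals, and rotate $\mathbb R^n$ so that the factor points along the first coordinate. Then $S_n$ is distributed as the Gram matrix of the vectors

$$
\big(\alpha+\sqrt{(1-\rho)/n}\,z_i,\ \sqrt{1-\rho}\,r_i\theta_i\big),\qquad i=1,\dots,p .
$$

Here $\alpha,r_i>0$, $n\alpha^2/\rho\sim\chi_n^2$, $z_i\sim N(0,1)$, $nr_i^2\sim\chi_{n-1}^2$, and $\theta_i$ is uniform on the unit sphere of $\mathbb R^{n-1}$. All these variables are independent. Set

$$
\zeta_i=2\sqrt{\rho(1-\rho)/n}\,z_i+(1-\rho)(r_i^2-1).
$$

The $\zeta_i$ are i.i.d., with mean $O(1/n)$ and variance $\{2(1-\rho^2)+o(1)\}/n$. Normal and chi-squared tail bounds give, uniformly in $i$,

$$
(S_n)_{ii}=\alpha^2+1-\rho+\zeta_i+O_P(n^{-1}\log n)=1+O_P\big(\sqrt{n^{-1}\log n}\big).
$$

Let $\bar s$ be the average of the $s_i$. The average of the $\zeta_i$ is $O_P(1/n)$, so a Taylor expansion yields

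$$
s_i-\bar s=-\zeta_i/2+O_P(n^{-1}\log n)
$$

uniformly in $i$. Moreover $\hat\rho=(s^\top S_ns-p)/\{p(p-1)\}\xrightarrow{P}\rho$, because $\max_i|s_i-1|\xrightarrow{P}0$, $\|S_n\|=O_P(p)$ and $\mathbf 1^\top S_n\mathbf 1/p^2\xrightarrow{P}\rho$.

The rank-one inversion formula gives $b_{ec}=x/(\mathbf 1^\top x)$, where

$$
x_i=s_i\Big(s_i-\bar s+\frac\gamma p\Big),\qquad \gamma=\frac{p\bar s(1-\hat\rho)}{1+(p-1)\hat\rho}\xrightarrow{P}\frac{1-\rho}\rho .
$$

Thus $|x+\zeta/2|\xrightarrow{P}0$. By the law of large numbers,

$$
|x|^2\xrightarrow{P}q,\qquad \mathbf 1^\top x=\sum_i(s_i-\bar s)^2+\gamma\bar s\xrightarrow{P}q_1,\qquad \frac{x^\top z}{\sqrt n}\xrightarrow{P}-c\sqrt{\rho(1-\rho)} .
$$

Hence $x^\top\Sigma x\xrightarrow{P}\rho q_1^2+(1-\rho)q$, which gives the first limit.

For the second, write

$$
x^\top S_nx=\Big(\alpha\,\mathbf 1^\top x+\sqrt{1-\rho}\,\frac{x^\top z}{\sqrt n}\Big)^2+(1-\rho)\Big|\sum_ix_ir_i\theta_i\Big|^2 .
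$$

The first term tends to $\rho\{q_1-(1-\rho)c\}^2$. The matrix with rows $r_i\theta_i$ has norm $O_P(1)$, so in the second term we may replace $x$ by $-\zeta/2$.

The coefficients $y_i=r_i\zeta_i/2$ are independent of the $\theta_i$, and $|y|^2\xrightarrow{P}q$. Given $y$, the variable $|\sum_iy_i\theta_i|^2$ has mean $|y|^2$ and variance at most $2|y|^4/(n-1)$. The second term therefore tends to $(1-\rho)q$. Dividing by $(\mathbf 1^\top x)^2$ completes the proof. ∎
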